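# A SHORT PROOF OF POSTERIOR CONSISTENCY FOR A CLASS OF NEUTRAL TO THE RIGHT PRIORS

Claude

*Autonomous unpublished manuscript*

Kim and Lee proved that, for right-censored data, a neutral to the right prior has a consistent posterior if its Lévy density behaves like a multiple of $1/x$ for small jump sizes $x$, uniformly in time, and also obeys a global bound. Their theorem concerns a continuous true distribution, on a bounded interval at whose end a subject is still at risk with positive probability. We give a short proof in the same setting. No posterior mean or variance is computed. The exponential moments of a posterior jump, on the log survival scale, are ratios of two values of its normalizing constant, so one elementary limit for that constant and Markov's inequality suffice. The proof also shows that the global bound can be dropped, and that the posterior mass outside a fixed uniform neighborhood of the truth decays exponentially.

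*AMS subject classifications.* Primary 62G20; secondary 62N01.

*Key words and phrases.* Right censoring, posterior consistency, neutral to the right process, Chernoff bound.

**1. Introduction.** Suppose that survival times $X_1,\dots,X_n$ are drawn independently from a distribution function $F$ with cumulative hazard function $A$, and are observed under random right censoring. The neutral to the right processes [Doksum (1974)] are conjugate priors for this model [Ferguson and Phadia (1979), Hjort (1990), Kim (1999)]. Since the model is not dominated, the consistency of their posteriors does not follow from the theory of Schwartz (1965). Ghosh and Ramamoorthi (1995) treated the Dirichlet process. Kim and Lee (2001) found inconsistent priors in the class, and their main result, Theorem 4.1, gives consistency under two conditions on the Lévy measure. These are recalled as (C1) and (C2) in Section 3.

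Their proof compares the moments of each posterior jump with beta integrals, controls the ratios of these approximations, and sums the results to obtain the limits of the posterior mean and variance of $A(t)$. Kim and Lee (2004) have shorter estimates of the same kind under a Hölder strengthening of (C2). Dey, Erickson and Ramamoorthi (2003) relate consistency of these priors to that of the Bayes estimator, and Ghosal and van der Vaart [(2017), Chapter 13] give a textbook account. Bladt and González Cázares (2025) allow random priors that change with $n$, retaining a bound of the type (C1). All earlier proofs of the theorem known to us pass through the posterior mean and variance.

In this paper we show that only the normalizing constant has to be estimated. At an uncensored time $s$ with $y$ subjects at risk, the posterior jump $\xi$ of $A$ has a density of the form $(1-x)^{y-1}g_s(x)/k_s(y)$. Therefore
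$$
\mathrm E(1-\xi)^{-r}=\frac{k_s(y-r)}{k_s(y)}. \tag{1.1}
$$
Under (C2), $k_s(y)$ is asymptotically a multiple of $1/y$. For fixed $r$ this information is too crude, because an error factor $1+o(1)$ is incurred at each of up to $n$ jumps. We take $r$ proportional to $n$ instead. Markov's inequality then gains a factor $e^{-cn}$, which absorbs the accumulated error $e^{o(n)}$. The data enter only through the Glivenko–Cantelli theorem and the strong law of large numbers.

The tools are classical. Ratios such as (1.1) appear in the posterior moment generating function of Ferguson and Phadia (1979). The exponential use of Markov's inequality is that of Chernoff (1952), and Ganesh and O'Connell (2000) studied Dirichlet posteriors without censoring on this large deviation scale. Our contribution is the observation that together they make the moment analysis, and with it (C1), unnecessary.

Section 2 describes the model and the posterior. Section 3 states the theorem and Section 4 proves it. An elementary lemma on monotone functions is in the Appendix.

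**2. Neutral to the right processes.** Let $F^*$ be the true distribution function and let $A^*(t)=\int_0^t dF^*(s)/(1-F^*(s-))$. The censoring times $C_i$ are iid with distribution function $G$ and are independent of the $X_i$. The observations are $T_i=\min(X_i,C_i)$ and $\delta_i=I(X_i\le C_i)$. We work on $[0,\tau]$, with supremum norm $\|\cdot\|$, under the assumptions of Kim and Lee (2001):

(A1) $F^*(\tau-)<1$ and $G(\tau-)<1$.

(A2) $F^*$ has no atom in $[0,\tau]$, so that $A^*$ is continuous there and $A^*(0)=0$.

Put
$$
Y_n(s)=\sum_{i=1}^n I(T_i\ge s),\qquad H(s)=\Pr(T_1\ge s),\qquad p=H(\tau).
$$
By (A1), $H\ge p>0$ on $[0,\tau]$. Since $H(s)=(1-F^*(s-))(1-G(s-))$, we have
$$
\Pr(T_1\in ds,\ \delta_1=1)=(1-G(s-))\,dF^*(s)=H(s)\,dA^*(s). \tag{2.1}
$$
Let $D_n(t)$ be the set of uncensored observation times in $[0,t]$, for $t\le\tau$. By (A2), with probability 1 these times are distinct and lie in $(0,\tau)$.

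Under the prior, $A$ is a nondecreasing pure jump process. The times and sizes $(s,x)$ of its jumps form a Poisson process whose intensity, the Lévy measure, is
$$
\nu(ds,dx)=\frac1x\,g_s(x)\,dx\,\lambda_0(s)\,ds,\qquad 0<x<1. \tag{2.2}
$$
Here each $g_s$ is a probability density on $(0,1)$, and $\lambda_0$ is positive and bounded on $(0,\tau)$. The survival function is $1-F(t)=\prod_{s\le t}(1-\Delta A(s))=e^{-L(t)}$, where
$$
L(t)=-\sum_{s\le t}\log(1-\Delta A(s)). \tag{2.3}
$$

Write $\Pi_n$ and $\mathrm E_n$ for posterior probability and expectation, and define
$$
k_s(y)=\int_0^1(1-x)^{y-1}g_s(x)\,dx,\qquad y\ge1 .
$$
As in Kim and Lee [(2001), (2.10)], the posterior means the version given by the conjugacy formula of Hjort (1990) and Kim (1999). For distinct uncensored times, this formula says that under $\Pi_n$ the process $A$ on $[0,\tau]$ is the sum of the following jumps:

(P1) the jumps $(s,x)$ of a Poisson process with intensity $(1-x)^{Y_n(s)}\nu(ds,dx)$;

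(P2) one jump at each $s\in D_n(\tau)$, whose size has density $(1-x)^{Y_n(s)-1}g_s(x)/k_s(Y_n(s))$.

The jumps in (P2) are independent of each other and of the process in (P1).

We also use the exponential formula for a Poisson process with points $z_j$ and intensity $\mu$ [see Kingman (1993), Section 3.2]. If $f$ is measurable and of constant sign, then
$$
\log \mathrm E\exp\Big\{\sum_j f(z_j)\Big\}=\int(e^f-1)\,d\mu. \tag{2.4}
$$

**3. Main results.** The posterior of $A$ is called *consistent* if, for each $\varepsilon>0$, $\Pi_n\{\|A-A^*\|<\varepsilon\}\to1$ with probability 1. Theorem 4.1 of Kim and Lee (2001) asserts consistency in the setting of Section 2 under the following conditions.

(C1) $(1-x)g_s(x)$ is bounded in $s\in[0,\tau]$ and $x$.

(C2) As $x\to0$, $g_s(x)\to h(s)$ uniformly in $s\in[0,\tau]$, for some function $h$ that is bounded away from $0$ and $\infty$ on $[0,\tau]$.

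The next theorem contains theirs.

THEOREM 3.1. *Assume* (A1) *and* (A2), *and let the prior* (2.2) *satisfy* (C2). *Then the posterior of $A$ is consistent. More precisely, for each $\varepsilon\in(0,1]$, with probability* 1,
$$
\limsup_{n\to\infty}\frac1n\log\Pi_n\{\|A-A^*\|\ge\varepsilon\}\le-\left(\frac{p\,\varepsilon}{8(1+A^*(\tau))}\right)^2. \tag{3.1}
$$

COROLLARY 1. *Under the assumptions of Theorem* 3.1, *the bound* (3.1) *also holds with $\|F-F^*\|$ in place of $\|A-A^*\|$. In particular, the posterior of $F$ is consistent on $[0,\tau]$.*

REMARK. The constant in (3.1) does not depend on the prior. We have not tried to optimize it.

EXAMPLE (An unbounded density). Take $\lambda_0\equiv1$ and $g_s(x)=(8|x-1/2|)^{-1/2}$. This is a probability density, and (C2) holds with $h\equiv1/2$. Thus Theorem 3.1 applies, although (C1) fails at $x=1/2$.

**4. Proofs of the main results.** The assumptions of Theorem 3.1 are in force. The first lemma is all that we need from (C2). It corresponds to display (5.6) of Kim and Lee (2001), and we prove it directly, using $\int g_s=1$ in place of (C1).

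LEMMA 1. *As $y\to\infty$, $\;yk_s(y)/h(s)\to1$ uniformly in $s\in[0,\tau]$.*

PROOF. For $y\ge1$, the function $y(1-x)^{y-1}$ is a nonincreasing probability density on $(0,1)$. Splitting the integral at $a\in(0,1)$ gives
$$
\begin{aligned}
|yk_s(y)-h(s)|&\le\int_0^1y(1-x)^{y-1}|g_s(x)-h(s)|\,dx\\
&\le\sup_{0<x\le a}|g_s(x)-h(s)|+y(1-a)^{y-1}(1+h(s)).
\end{aligned}
$$
Divide by $h(s)$, take the supremum over $s$, and let $y\to\infty$ and then $a\to0$. □

LEMMA 2. *Fix $t\in[0,\tau]$ and $\theta$ with $0<|\theta|\le p/2$. With probability* 1,
$$
\log\mathrm E_n\exp\{\theta n(L(t)-A^*(t))\}\le n\theta^2/p^2+o(n).
$$

PROOF. By the Glivenko–Cantelli theorem, and by the strong law with (2.1), almost every data sequence satisfies
$$
\Big\|\frac{Y_n}{n}-H\Big\|\to0,\qquad
\frac1n\sum_{s\in D_n(t)}\frac1{H(s)}=\frac1n\sum_{i=1}^n\frac{\delta_iI(T_i\le t)}{H(T_i)}\to A^*(t). \tag{4.1}
$$
Fix such a sequence and put $r=\theta n$. For large $n$, both $Y_n(s)$ and $Y_n(s)-r$ exceed $pn/3\ge1$ on $[0,\tau]$. Applying (2.4) to the jumps in (P1) and (1.1) to those in (P2), we obtain
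$$
\log\mathrm E_ne^{rL(t)}=R_n+\sum_{s\in D_n(t)}\log\frac{k_s(Y_n(s)-r)}{k_s(Y_n(s))}, \tag{4.2}
$$
where
$$
R_n=\int_0^t\int_0^1\frac{1-(1-x)^r}{x}\,(1-x)^{Y_n(s)-r}g_s(x)\,dx\,\lambda_0(s)\,ds .
$$

If $\theta<0$, then $R_n\le0$. If $\theta>0$, then $1-(1-x)^r\le rx$ as soon as $r\ge1$, and Lemma 1 gives
$$
R_n\le r\int_0^\tau k_s(pn/3)\,\lambda_0(s)\,ds=o(n).
$$

By Lemma 1 and the first limit in (4.1), uniformly in $s\in[0,\tau]$,
$$
\log\frac{k_s(Y_n(s)-r)}{k_s(Y_n(s))}
=-\log\Big(1-\frac{\theta}{H(s)}\Big)+o(1)
\le\frac{\theta}{H(s)}+\frac{\theta^2}{p^2}+o(1), \tag{4.3}
$$
because $-\log(1-u)\le u+u^2$ for $|u|\le1/2$. The sum in (4.2) has at most $n$ terms. By the second limit in (4.1), it is therefore at most $\theta nA^*(t)+n\theta^2/p^2+o(n)$. □

PROOF OF THEOREM 3.1. Let $\eta=\varepsilon/(4(1+A^*(\tau)))$. Markov's inequality and Lemma 2 with $\theta=\pm p^2\eta/2$ give, for each $t\in[0,\tau]$ and with probability 1,
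$$
\Pi_n\{|L(t)-A^*(t)|>\eta\}\le2\exp\{-n|\theta|\eta+n\theta^2/p^2+o(n)\}=\exp\{-np^2\eta^2/4+o(n)\}.
$$
By (A2), there are points $0=t_0<\dots<t_m=\tau$ with $A^*(t_j)-A^*(t_{j-1})\le\eta$ for all $j$. Since $m$ does not depend on $n$, the event
$$
\max_{j\le m}|L(t_j)-A^*(t_j)|\le\eta \tag{4.4}
$$
fails with posterior probability at most $\exp\{-np^2\eta^2/4+o(n)\}$. By Lemma A.1 with $B=A^*$, (4.4) implies $\|A-A^*\|<\varepsilon$. This proves (3.1). □

PROOF OF COROLLARY 1. By (A2), $1-F^*=e^{-A^*}$ on $[0,\tau]$. Hence, on the event (4.4), Lemma A.1 gives $\|F-F^*\|\le\|L-A^*\|\le2\eta<\varepsilon$. □

REMARK. The proof also explains the inconsistent priors of Kim and Lee [(2001), Theorem 3.1]. For their extended beta process, $g_s$ is the beta density with positive continuous parameters $\alpha(s)$ and $\beta(s)$. By Stirling's formula, uniformly in $s\in[0,\tau]$,
$$
k_s(y)\sim\frac{\Gamma(\alpha(s)+\beta(s))}{\Gamma(\beta(s))}\,y^{-\alpha(s)}.
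$$
The bound $R_n\le o(n)$ still holds, while the main terms in (4.3) are multiplied by $\alpha(s)$. The same argument, with $|\theta|$ small enough, then shows that the posterior concentrates at $B(t)=\int_0^t\alpha\,dA^*$, which is the limit they found.

## APPENDIX

The first assertion below is Pólya's grid argument, which Kim and Lee (2001) also use. The second carries it from $L$ to $A$.

LEMMA A.1. *Let $B$ be nondecreasing on $[0,\tau]$ with $B(0)=0$, and let $0<\eta\le1$. Let $A$ be a nondecreasing pure jump function with $A(0)=0$ and jumps smaller than* 1, *and define $L$ by* (2.3). *Suppose that $0=t_0<\dots<t_m=\tau$ satisfy $B(t_j)-B(t_{j-1})\le\eta$ and $|L(t_j)-B(t_j)|\le\eta$ for $j=1,\dots,m$. Then*
$$
\|L-B\|\le2\eta\qquad\text{and}\qquad\|A-B\|<4\eta(1+B(\tau)).
$$

PROOF. For $t_{j-1}\le t\le t_j$, monotonicity gives
$$
B(t)-2\eta\le L(t_{j-1})\le L(t)\le L(t_j)\le B(t)+2\eta ,
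$$
which is the first assertion. Each jump of $L$ is at most $\max_j(L(t_j)-L(t_{j-1}))\le3\eta$. Since $\Delta A=1-e^{-\Delta L}$ and $0\le w-(1-e^{-w})\le w^2/2$ for $w\ge0$,
$$
0\le L(t)-A(t)\le\frac12\sum_{s\le\tau}(\Delta L(s))^2\le\frac{3\eta}2L(\tau)\le\frac{3\eta}2(1+B(\tau)).
$$
Adding the two bounds gives the second assertion. □

## REFERENCES

BLADT, M. and GONZÁLEZ CÁZARES, J. (2025). Bayesian non-parametric survival estimation: stochastic hyperparameter sequences and distribution splicing. arXiv:2505.01604.

CHERNOFF, H. (1952). A measure of asymptotic efficiency for tests of a hypothesis based on the sum of observations. *Ann. Math. Statist.* **23** 493–507.

DEY, J., ERICKSON, R. V. and RAMAMOORTHI, R. V. (2003). Some aspects of neutral to right priors. *Internat. Statist. Rev.* **71** 383–401.

DOKSUM, K. A. (1974). Tailfree and neutral random probabilities and their posterior distributions. *Ann. Probab.* **2** 183–201.

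FERGUSON, T. S. and PHADIA, E. G. (1979). Bayesian nonparametric estimation based on censored data. *Ann. Statist.* **7** 163–186.

GANESH, A. J. and O'CONNELL, N. (2000). A large-deviation principle for Dirichlet posteriors. *Bernoulli* **6** 1021–1034.

GHOSAL, S. and VAN DER VAART, A. (2017). *Fundamentals of Nonparametric Bayesian Inference.* Cambridge Univ. Press.

GHOSH, J. K. and RAMAMOORTHI, R. V. (1995). Consistency of Bayesian inference for survival analysis with or without censoring. In *Analysis of Censored Data* (H. L. Koul and J. V. Deshpande, eds.) 95–103. IMS, Hayward, CA.

HJORT, N. L. (1990). Nonparametric Bayes estimators based on beta processes in models for life history data. *Ann. Statist.* **18** 1259–1294.

KIM, Y. (1999). Nonparametric Bayesian estimators for counting processes. *Ann. Statist.* **27** 562–588.

KIM, Y. and LEE, J. (2001). On posterior consistency of survival models. *Ann. Statist.* **29** 666–686.

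KIM, Y. and LEE, J. (2004). A Bernstein–von Mises theorem in the nonparametric right-censoring model. *Ann. Statist.* **32** 1492–1512.

KINGMAN, J. F. C. (1993). *Poisson Processes.* Oxford Univ. Press.

SCHWARTZ, L. (1965). On Bayes procedures. *Z. Wahrsch. Verw. Gebiete* **4** 10–26.
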